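\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,natbib}
\newtheorem{rem}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theo}{Theorem}[section]
\def\e{\varepsilon}
\def\Var{\mathrm{Var}}
\def\boxi{\hfill$\Box$\medskip}
\def\bo{{\boldsymbol\omega}}
\def\cS{\mathcal S}

\title{Cross-validation can prefer pure noise in nonparametric regression with functional covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{Selk} states that least squares cross-validation in functional kernel regression sends the weights of independent noise covariates to zero. Two examples with the opposite behaviour are constructed, for nonincreasing kernels that are bounded away from zero on their support $[0,1]$. In the first, the relevant covariate and the noise are independent copies of a Gaussian process with eigenvalues of order $j^{-1-2\alpha}$, such as Brownian motion. For a suitable bounded Lipschitz regression function, the selected noise weight has exact order $(\log n)^\alpha$ and the relevant weight has smaller order. This holds along a set of sample sizes of density one on the $\log\log n$ scale. For a suitable discontinuous regression function it holds along all sample sizes. The second example satisfies all assumptions of Selk, and its noise weight grows at least polynomially along a subsequence. Those assumptions therefore do not imply automatic variable selection.
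\end{abstract}

\section{Introduction}

Consider a response $Y=m(X)+\e$ with a functional covariate $X$, and a second functional covariate $Z$ that is independent of $(X,Y)$. A statistician who does not know which of the two matters may use the Nadaraya--Watson estimator
\[
\hat m(x,z)=\frac{\sum_{i=1}^nY_iK(\omega_1\|X_i-x\|)K(\omega_2\|Z_i-z\|)}{\sum_{i=1}^nK(\omega_1\|X_i-x\|)K(\omega_2\|Z_i-z\|)}.
\]
\citet{SG} choose the weights by cross-validation and read their sizes as a measure of relevance. Corollary 3.1 of \citet{Selk} supports this reading by stating that $\hat\omega_1\to\infty$ and $\hat\omega_2\to0$ in probability. Its entropy assumption excludes processes such as Brownian motion in the $L^2$ metric, and it is suggested there that this assumption can be weakened.

It is shown below that the selection result cannot be extended to these processes. Let $X$ and $Z$ be independent Brownian motions, and let $K$ be nonincreasing and bounded away from zero on its support $[0,1]$. Then there is a bounded Lipschitz function $m$ for which
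\[
\frac{\hat\omega_2}{\hat\omega_1+\hat\omega_2}\xrightarrow{P}1
\]
along most sample sizes, measured on the $\log\log n$ scale. The covariates have the same law, so this is not a matter of scaling. A second example shows that the corollary also fails under its own assumptions.

Automatic removal of noise was proved for continuous and categorical covariates by \citet{HLR}. With categorical covariates alone, \citet{OLR} obtain removal only with positive probability. \citet{SZ} extend the positive result to certain singular distributions on $\mathbb R^q$ and conjecture that it holds for many others. I am not aware of an earlier example in which a functional covariate is relevant and the weight of an independent noise covariate diverges.

The constructions use a known feature of high dimension: the neighbours of a typical point need not be typical. Points that are neighbours of unusually many others are called hubs \citep{RNI}. A related effect is the failure of the Lebesgue density theorem for some Gaussian measures \citep{Preiss}, and the resulting inconsistency of nearest neighbour rules \citep{CG}. For Gaussian measures violating a spectral condition, \citet{LDT} constructs small sets that almost fill small balls, by comparing ball averages with Gaussian-weighted averages. The set $O$ in Section \ref{proofs} is of this kind. The exponential tilting used for it is standard in lossy source coding \citep{DK}. The tree in the second example is modelled on an example of Preiss presented in \citet[sec.~2]{CKP}. What is new here is the effect of hubs on cross-validation, which persists for Lipschitz functions although their ball averages converge uniformly.

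Section \ref{model} fixes the model, Section \ref{asymp} states the results, and Section \ref{proofs} proves them. Their scope is discussed in Section \ref{outlook}.

\section{Model}\label{model}

The observations $(X_i,Z_i,Y_i)$, $i=1,\ldots,n$, are independent copies of $(X,Z,Y)$. The covariates take values in $L^2[0,1]$ and have laws $\mu_1$ and $\mu_2$. Put $m(X)=E[Y|X]$ and $\e=Y-m(X)$.

Let $\hat m_{-i}$ be the estimate at $(X_i,Z_i)$ computed without observation $i$. If its denominator vanishes, it is set to an arbitrary fixed value $c_0\in[0,1]$. The criterion is
\[
Q(\bo)=\frac1n\sum_{i=1}^nv_i(Y_i-\hat m_{-i})^2,\qquad v_i=I\{X_i\in\cS_1,\ Z_i\in\cS_2\}.
\]
Here $\cS_j$ is a subset of the support of $\mu_j$ with $\mu_j(\cS_j)\ge1/2$. Since $Q$ need not attain its infimum over $[0,\infty)^2$, $\hat\bo=(\hat\omega_1,\hat\omega_2)$ denotes any choice with $Q(\hat\bo)\le\inf Q+1/n$.

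The following notation is used for $w\ge0$, with $1/0=\infty$.
\begin{itemize}
\item The small ball probabilities are $p_j(x,r)=\mu_j\{y:\|y-x\|\le r\}$, and
\[
N_j(w)=\int_{\cS_j}\frac{\mu_j(dx)}{p_j(x,1/w)},\qquad
\bar K_{j,w}(x,x')=\frac{K(w\|x-x'\|)}{\int K(w\|x-y\|)\,\mu_j(dy)}.
\]
\item The smoothing operator is $T_wf(x)=\int\bar K_{1,w}(x,y)f(y)\,\mu_1(dy)$. The bias is $b_w=T_wm-m$, and $B(w)=E[v_1b_w(X_1)^2]$.
\item The influence of one observation is described by
\begin{align*}
\xi_w(x',y)&=\int_{\cS_1}b_w(x)\bar K_{1,w}(x,x')(y-T_wm(x))\,\mu_1(dx),\\
g_w(z')&=\int_{\cS_2}\bar K_{2,w}(z,z')\,\mu_2(dz).
\end{align*}
Thus $g_w$ is large at the hubs of the noise covariate.
\item $Q_0=n^{-1}\sum_iv_i\e_i^2$ and $R(w)=n^{-1}\sum_iv_i(Y_i-T_wm(X_i))^2$.
\item $\bar m_i(\bo)$ is the conditional mean of $\hat m_{-i}$ given all covariates.
\end{itemize}
The norm $\|\cdot\|_2$ is that of $L^2(P)$, and $c,C$ are generic positive constants.

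\subsubsection*{Assumptions:}
\begin{description}
\item[(M1)] $Z$ is independent of $(X,Y)$.
\item[(M2)] $1/4\le m\le3/4$. Almost surely $E[\e^2|X]\ge\sigma^2>0$ and $E[\exp(\e^2/C)|X]\le2$.
\item[(M3)] $K$ is nonincreasing, $K(0)=1$, $K(1)>0$ and $K=0$ on $(1,\infty)$.
\end{description}
These are in force throughout. The labels (A0)--(A7) refer to \citet{Selk}.

\begin{rem}
Assumption (M2) allows independent normal errors. It also allows binary responses with $P(Y=1|X)=m(X)$. With $c_0=1/2$ the two-class criterion of \citet{Selk} equals $2Q$, so the results cover classification too. The kernel $K(u)=e^{-u}I\{u\le1\}$ satisfies both (M3) and (A3).
\end{rem}

\begin{rem}
The definitions give $E\xi_w(X,Y)=0$, $Eg_w(Z)=\mu_2(\cS_2)\in[1/2,1]$ and
\begin{equation}\label{upper}
|\xi_w(x',y)|\le CN_1(w)(1+|y|),\qquad 0\le g_w\le CN_2(w).
\end{equation}
The coefficient of $y$ in $\xi_w(x',y)$ is $u(x')=\int_{\cS_1}b_w(x)\bar K_{1,w}(x,x')\,\mu_1(dx)$. Conditioning on $X$ therefore gives, for any function $\psi$ with $|\psi|\le1$,
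\begin{equation}\label{lower}
\|\xi_w\|_2\ge\sigma\|u\|_2\ge\sigma\Big|\int_{\cS_1}b_w\,T_w\psi\,d\mu_1\Big|.
\end{equation}
\end{rem}

\section{Asymptotic results}\label{asymp}

Let $\mu$ be a centred Gaussian law with covariance eigenvalues $\lambda_j\asymp j^{-1-2\alpha}$, where $\alpha>0$. Brownian motion has $\alpha=1/2$. Write $x_j$ for the coordinates of $x$ in the eigenbasis, and put $m_0(x)=\frac12+\frac18\tanh x_1$. The first theorem shows that arbitrarily small perturbations of this single index model reverse the ranking of the covariates.

\begin{theo}\label{gauss}
Let $\mu_1=\mu_2=\mu$, $v_i\equiv1$ and $0<\eta\le1/8$. There are functions $m_1,m_2$ that differ from $m_0$ by at most $\eta$, and only on a set of probability at most $\eta$, such that $m_1-m_0$ is $\eta$-Lipschitz and
\begin{equation}\label{reverse}
\frac{\hat\omega_2}{(\log n)^\alpha}=O_P(1),\qquad
\frac{(\log n)^\alpha}{\hat\omega_2}=O_P(1),\qquad
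\frac{\hat\omega_1}{\hat\omega_2}\xrightarrow{P}0
\end{equation}
in each of the following cases:
\begin{itemize}
\item[(i)] $m=m_1$, and $n\to\infty$ in such a way that $\min_{k\in\mathbb N}|\log_2\log n-k^2|\to\infty$;
\item[(ii)] $m=m_2$, and $n\to\infty$ without restriction.
\end{itemize}
\end{theo}

The sample sizes in (i) can be chosen to have density one on the $\log\log n$ scale. The order $(\log n)^\alpha$ is the largest meaningful one, since for $\omega_2>C(\log n)^\alpha$ all neighbourhoods are empty with probability tending to one.

By Lemma \ref{balls}(a), no set of positive $\mu$-measure satisfies the entropy condition (A7). Theorem \ref{gauss} thus limits extensions of \citet{Selk}. The next theorem stays within the setting of that paper.

\begin{theo}\label{tree}
Let $K$ also satisfy (A3). There are compactly supported laws $\mu_1,\mu_2$, sets $\cS_1,\cS_2$ and a Lipschitz function $m$, none depending on $n$, with the following properties.
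\begin{itemize}
\item[(i)] Assumptions (A0)--(A4), (A6) and (A7) hold, with no categorical covariates. Moreover $B(w)\to0$ if and only if $w\to\infty$.
\item[(ii)] Along a subsequence of sample sizes,
\[
P\big(\hat\omega_1\le n^{1/20000},\ \hat\omega_2>n^{1/10000}\big)\to1.
\]
\item[(iii)] Along this subsequence there are rectangles $\mathcal W_n$ of weights on which (A5) holds uniformly, and (ii) remains true if $Q$ is minimised over any set containing $\mathcal W_n$.
\end{itemize}
\end{theo}

The condition on $B$ in (i) is the additional hypothesis of Corollary 3.1 in \citet{Selk}. The conclusion $\hat\omega_2\to0$ of that corollary therefore fails, both for the unrestricted minimiser and for a minimiser restricted to weights satisfying (A5). The corollary is deduced from an expansion of $Q$ in which only the variance term depends on the noise weights. The remainder of that expansion, however, may exceed the variance term. The last theorem identifies the term that then decides. Both examples are derived from it.

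\begin{theo}\label{general}
Let $n\to\infty$ along any sequence. The sets $\cS_j$ may depend on $n$.

(i) For deterministic weights, which may depend on $n$,
\[
Q(\bo)=R(\omega_1)+\frac2n\sum_{s=1}^n\xi_{\omega_1}(X_s,Y_s)\,g_{\omega_2}(Z_s)+O_P\Big(\frac{N_1(\omega_1)N_2(\omega_2)\log n}{n}\Big).
\]

(ii) Fix $L\in\mathbb N$. Suppose that numbers $a>0$, $\delta\in[n^{-1/5},1]$, $\kappa>0$ and $0<w_0<\ldots<w_L$, depending on $n$, satisfy the following conditions.
\begin{description}
\item[(C1)] With probability tending to one, at least $n/5$ indices $i$ have $v_i=1$ and
\[
\inf_{\omega_1>a,\ \omega_2\ge0}|\bar m_i(\bo)-m(X_i)|\ge\delta.
\]
\item[(C2)] $\mu_1\{x\in\cS_1:\|x-x'\|\le1/a\}=o(\delta^2/\log n)$ uniformly over $x'$ in the support of $\mu_1$.
\item[(C3)] $B^*:=\inf_{w\le a}B(w)\le\delta^2/10$. Further, $\|\xi_w\|_2\ge\kappa$ for all $w$ in $\mathcal A:=\{w\le a:B(w)\le\delta^2/2\}$.
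\item[(C4)] $N_1(a)N_2(w_L)\le\kappa n^{1/7}$, and for $\nu,\nu'\in\{1,\ldots,L\}$,
\begin{align*}
N_1(a)N_2(w_0)\log n&=o(\kappa\|g_{w_\nu}\|_2),\\
E[g_{w_\nu}(Z)g_{w_{\nu'}}(Z)]&=o(\|g_{w_\nu}\|_2\|g_{w_{\nu'}}\|_2)\quad\text{if }\nu\ne\nu'.
\end{align*}
\end{description}
Then $\liminf P(\hat\omega_1\le a,\ \hat\omega_2>w_0)\ge1-2^{-L}$. The same holds if $Q$ is minimised over a set containing $\mathcal A\times\{w_1,\ldots,w_L\}$.
\end{theo}

Hubs enter twice. Those of $X$ make the bias increase again beyond $a$, so the relevant weight stops where the variance is still negligible. Those of $Z$ inflate the centred sum in (i), and minimisation over $\omega_2$ exploits its fluctuations. For covariates in $\mathbb R^d$, by contrast, a covering argument bounds $g_w$ uniformly in $w$.

\section{Proofs}\label{proofs}

Three standard inequalities are used.
\begin{description}
\item[(T1)] For a VC-subgraph class with envelope $F$, the empirical measure satisfies $E\sup_f|(P_n-P)f|\le C\|F\|_2/\sqrt n$, where $C$ depends only on the VC index \citep[Theorems 2.6.7 and 2.14.1]{VW}.
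\item[(T2)] Let the vector $\e$ have independent, centred, uniformly sub-Gaussian entries. Let $W$ be a matrix with zero diagonal, $y$ a vector and $u\ge1$. Each of the bounds $|y^\top\e|\le C\sqrt u\,\|y\|$ and $|\e^\top W\e|\le Cu\|W\|_F$ fails with probability at most $2e^{-u}$. The second is a consequence of the Hanson--Wright inequality \citep{RV}.
\item[(T3)] For independent centred normal variables $\chi_j$ with summable variances $a_j$, Bernstein's inequality gives
\[
P\Big(\Big|\sum_j(\chi_j^2-a_j)\Big|\ge u\Big)\le2\exp\Big(-\frac{c\min(u,\,u^2/\sum_ja_j)}{\max_ja_j}\Big).
\]
\end{description}

\noindent{\bf Proof of Theorem \ref{general}:}
(i) Write $T=T_{\omega_1}$, $N=N_1(\omega_1)N_2(\omega_2)\ge1/4$ and $\bar K_{is}=\bar K_{1,\omega_1}(X_i,X_s)\bar K_{2,\omega_2}(Z_i,Z_s)$. Put $\Delta_i=\hat m_{-i}-Tm(X_i)$ and
\[
A_i=\frac1{n-1}\sum_{s\ne i}\bar K_{is}(Y_s-Tm(X_i)),\qquad D_i=\frac1{n-1}\sum_{s\ne i}\bar K_{is}-1.
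\]
Let $M=1+\max_i|Y_i|$, so that $M^2=O_P(\log n)$. Whether or not the neighbourhood of $i$ is empty,
\begin{equation}\label{ratio}
\Delta_i=A_i-\Delta_iD_i,\qquad|\Delta_i|\le M,\qquad|\Delta_i|\le|A_i|+M|D_i|.
\end{equation}
By (M1), $A_i$ and $D_i$ are centred given observation $i$. Since $E[v_i\bar K_{is}^2]\le CN$, it follows that $E[v_i(A_i^2+D_i^2)]\le CN/n$. Expanding the square in $Q$ and using \eqref{ratio} gives
\[
Q(\bo)=R(\omega_1)+\frac2{n(n-1)}\sum_{i\ne s}H_{is}+O_P(N\log n/n),
\]
where $H_{is}=v_i(Tm(X_i)-Y_i)\bar K_{is}(Y_s-Tm(X_i))$. The conditional mean of $H_{is}$ is zero given observation $i$. By (M1) it is $\xi_{\omega_1}(X_s,Y_s)g_{\omega_2}(Z_s)$ given observation $s$. Subtracting this projection leaves a degenerate U-statistic with variance at most $CEH_{12}^2/n^2\le CN/n^2$. This proves (i).

(ii) Put $e_n=N_1(a)N_2(w_0)\log n/\sqrt n$. Lemmas \ref{uniform} and \ref{barrier} below show that
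\begin{equation}\label{competitors}
\inf_{\omega_1\le a,\ \omega_2\le w_0}Q-Q_0\ge B^*-O_P(e_n),\qquad
P\Big(\inf_{\omega_1>a,\ \omega_2\ge0}Q-Q_0\ge\frac{\delta^2}6\Big)\to1.
\end{equation}
Choose a deterministic $w^*\le a$ with $B(w^*)\le B^*+1/n$. Then $w^*\in\mathcal A$ for large $n$. For $1\le\nu\le L$ let
\[
\Xi_\nu=\frac1{\sqrt n}\sum_{s=1}^n\frac{\xi_{w^*}(X_s,Y_s)g_{w_\nu}(Z_s)}{\|\xi_{w^*}\|_2\|g_{w_\nu}\|_2}.
\]
The summands are centred, and their covariance matrix tends to the identity by (M1) and (C4). By \eqref{upper}, (C3) and (C4), their third absolute moments are $O(n^{3/7})=o(\sqrt n)$. Lyapunov's theorem shows that $(\Xi_1,\ldots,\Xi_L)$ converges in law to a standard normal vector.

Part (i) and Lemma \ref{uniform} yield
\[
Q(w^*,w_\nu)-Q_0=B^*+2n^{-1/2}\|\xi_{w^*}\|_2\|g_{w_\nu}\|_2\,\Xi_\nu+O_P(e_n).
\]
The coefficient of $\Xi_\nu$ divided by $e_n$ tends to infinity. Hence there is a sequence $t_n\to\infty$ such that
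\[
P\Big(\min_{1\le\nu\le L}Q(w^*,w_\nu)-Q_0\le B^*-t_ne_n\Big)\to1-2^{-L}.
\]
Since $B^*\le\delta^2/10$ and $1/n=o(e_n)$, comparison with \eqref{competitors} proves the claim.
\boxi

\begin{lemma}\label{uniform}
Uniformly over $\omega_1\le a$ and $\omega_2\le w_0$, both $Q(\bo)-R(\omega_1)$ and $R(\omega_1)-Q_0-B(\omega_1)$ are $O_P(e_n)$.
\end{lemma}
{\bf Proof of Lemma \ref{uniform}:}
Condition on $(X_i,Z_i)$. By (M3), the product kernel is a mixture of indicators of lower left quadrants in the two distances. Apply (T1) to these indicators and to their products with the response. The normalising constant of the kernel is at least $K(1)^2p_1(X_i,1/a)p_2(Z_i,1/w_0)$. Hence
\[
E\big[v_i\sup(|A_i|+|D_i|)\big]\le CN_1(a)N_2(w_0)/\sqrt n.
\]
By \eqref{ratio}, $|Q-R|\le CM^2n^{-1}\sum_iv_i(|A_i|+|D_i|)$. This gives the first claim.

Let $G_w(x)=\int K(w\|x-y\|)\,\mu_1(dy)$. For $w<w'$, the value $T_wm(x)$ is a convex combination of $T_{w'}m(x)$, with coefficient $G_{w'}(x)/G_w(x)$, and a number in $[0,1]$. Thus $|T_wm-T_{w'}m|\le\log(G_w/G_{w'})$. Put
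\[
h_w=v(b_w^2-2\e b_w),\qquad h^*_w=2v(1+|\e|)\log(1/G_w).
\]
Both $h_w^*$ and $h_w^*+h_w$ are pointwise nondecreasing in $w$. Each family therefore has VC index at most two. For $w\le a$ they have an envelope with second moment at most $CN_1(a)$. Since $R(w)-Q_0-B(w)=(P_n-P)h_w$, the second claim follows from (T1).
\boxi

\begin{lemma}\label{barrier}
Under (C1) and (C2), with $\delta\in[n^{-1/5},1]$, the second statement in \eqref{competitors} holds.
\end{lemma}
{\bf Proof of Lemma \ref{barrier}:}
Let $d_n=\max_s\#\{i\ne s:v_i=1,\ \|X_i-X_s\|\le1/a\}$. By (C2) and a binomial tail bound, $d_n=o_P(n\delta^2/\log n)$. Condition on the covariates, and let $\mathcal I$ be the index set in (C1).

Fix weights with $\omega_1>a$. Write $v_i\hat m_{-i}=v_i\bar m_i+(W\e)_i$. The matrix $W$ is nonnegative, with zero diagonal, row sums at most one and column sums at most $d_n$. Then
\[
Q-Q_0=\frac1n\sum_iv_i(\hat m_{-i}-m(X_i))^2-\frac2n\sum_iv_i\e_i(\bar m_i-m(X_i))-\frac2n\e^\top W\e.
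\]
Let $u_i$ be the sign of $\bar m_i-m(X_i)$ for $i\in\mathcal I$, and zero otherwise. Note that $\|W\|_F^2\le n$ and $\|W^\top u\|^2\le nd_n$. By (T2), outside an event of conditional probability $O(n^{-7})$, the last two terms are $O(\log n/\sqrt n)=o(\delta^2)$ and $|u^\top W\e|\le C\sqrt{nd_n\log n}=o(n\delta)$. By the Cauchy--Schwarz inequality, the first term is then at least
\[
\frac{(|\mathcal I|\delta-|u^\top W\e|)^2}{n|\mathcal I|}\ge(1-o(1))\frac{\delta^2}5.
\]

Each of the $O(n^2)$ kernel values is monotone in its weight and lies in $\{0\}\cup[K(1),1]$. Each weight axis can therefore be cut into $O(n^3)$ intervals on which every kernel value either vanishes or varies by a factor of at most $1+1/n$. On each of the $O(n^6)$ resulting cells, $Q$ varies by at most $CM^2/n$. A union bound over one point per cell finishes the proof.
\boxi

\noindent{\bf Proof of Theorem \ref{gauss}:}
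Work in the closed span of the eigenfunctions and write $p=p_1=p_2$. For integers $l\ge0$ and $J\ge1$ put
\[
|x|_l^2=\sum_{2^l\le j<2^{l+1}}x_j^2,\qquad s_l^2=E|X|_l^2\asymp2^{-2\alpha l},\qquad r_J=J^{-\alpha},\qquad\ell(J)=\lfloor\log_2J\rfloor.
\]
The constants $\gamma,A_0,C_0$ below are supplied by Lemma \ref{neighbours} and depend only on $\mu$. The functions
\[
f_l(x)=\big((1-\gamma)s_l-|x|_l\big)_+
\]
are $1$-Lipschitz. They detect a lack of energy in the $l$th frequency band, and (T3) gives $\mu(f_l>0)\le2\exp(-c2^l)$. Let $\mathcal G_J$ be the set of pairs $(x,y)$ such that
\begin{description}
\item[(G1)] $\sum_{j<2J^{3/4}}(y_j-x_j)^2\le C_0J^{-2\alpha-1/4}$;
\item[(G2)] $f_l(x)=f_l(y)=0$ whenever $2^l>J^{3/4}$ and $|l-\ell(J)|>A_0$;
\item[(G3)] $f_{\ell(J)}(y)\ge\gamma s_{\ell(J)}$.
\end{description}
Lemma \ref{neighbours} says that a typical curve and its typical neighbour form such a pair:
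\begin{equation}\label{pi}
\begin{gathered}
\pi_J(x):=\sup_{r_{J+1}\le r\le r_J}\frac{\mu\{y:\|y-x\|\le r,\ (x,y)\notin\mathcal G_J\}}{p(x,r)},\\
E\pi_J(X)\le C\exp(-cJ^{1/3}).
\end{gathered}
\end{equation}

\emph{The regression functions.} Fix $\delta_0\in(0,\eta/4]$ such that $\delta_0^2\le\Var\,m_0(X)$ and $\sup_uP(|m_0(X)-u|<\delta_0)\le1/8$. Put
\[
\mathcal L=\{l\ge l_0:|l-k^2|>A_0\text{ for all }k\},\qquad O=\bigcup_{l\ge l_0}\{f_l>0\},
\]
\[
m_1=m_0+\eta\sup_{l\in\mathcal L}f_l,\qquad m_2=m_0+\eta I_O.
\]
Choose $l_0\ge1$ so large that $\mu(O)\le\eta$, $s_l\le1$ for $l\ge l_0$, and $\|T_{1/\delta_0}I_O-I_O\|_2\le\delta_0/8$. The last requirement can be met by dominated convergence. Both perturbations have the stated size, $m_1-m_0$ is $\eta$-Lipschitz, and neither perturbation depends on $x_1$.

\emph{The parameters.} Take $\cS_1=\cS_2=\cS$ from Lemma \ref{balls}(b). With probability tending to one all $v_i$ equal one, so it suffices to treat this trimmed criterion. In case (i), define $k$ by $k^2<\log_2\log n<(k+1)^2$ and put
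\[
J_-=2^{k^2+A_0+1},\qquad\delta=c_1(\log n)^{-\alpha},
\]
where $c_1$ is a small constant. In case (ii), put $J_-=\lceil\sqrt{\log n}\rceil$ and $\delta=\delta_0$. Let $a=1/r_{J_-}$. In both cases $\sqrt{\log n}\le J_-=o(\log n)$ and $\delta\le\delta_0$ for large $n$. Lemma \ref{balls} gives $N_1(a)=n^{o(1)}$. It also gives an integer $J_+\asymp\log n$ with $\sup_xp(x,r_{J_+})\le n^{-3}$, and it implies (C2).

\emph{Condition (C1).} Let $J_-\le J\le J_+$, $x\notin O$ and $(x,y)\in\mathcal G_J$. In case (i), the restriction on $n$ ensures that $\ell(J)\in\mathcal L$ for large $n$. Hence (G1) and (G3) give
\[
m(y)-m(x)\ge\eta\gamma s_{\ell(J)}-CJ^{-\alpha-1/8}\ge2\delta
\]
if $c_1$ is small enough. In case (ii), $y\in O$ and $m(y)-m(x)\ge\eta-o(1)\ge2\delta$.

Condition on $X_i=x\notin O$ and $Z_i=z$. Call $s\ne i$ bad if $m(X_s)-m(x)<2\delta$. For $\omega_1>a$, the neighbours of $i$ are the other observations in a product of balls around $x$ and $z$, with radii $r<r_{J_-}$ and $r'\le\infty$. Let $\beta_i$ be the largest proportion of bad indices in such a product, with $0/0=0$.

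With probability at least $1-2/n$, all products with $p(x,r)<n^{-2}$ or $p(z,r')<n^{-2}$ are empty. The remaining products have $r>r_{J_+}$. The functions $p(x,\cdot)$ and $p(z,\cdot)$ are continuous, so their ranges can be divided dyadically. This gives $O(\log^2n)$ nonrandom pairs of products $\Pi_-\subset\Pi_+$, with first radii in $[r_{J_+},r_{J_-}]$ and $P(\Pi_+)\le4P(\Pi_-)$, such that every remaining product lies between the members of some pair. Its proportion of bad indices is at most
\[
\sum_{s\ne i}\frac{I\{s\text{ bad},\ (X_s,Z_s)\in\Pi_+\}}{1+\#\{s'\ne i,s:(X_{s'},Z_{s'})\in\Pi_-\}}.
\]
In each summand the numerator and denominator are independent. Since $E[1/(1+\mathrm{Bin}(n-2,q))]\le1/((n-1)q)$, the sum has mean at most $4\sum_{J\ge J_-}\pi_J(x)$. By \eqref{pi},
\[
E[\beta_iI\{X_i\notin O\}]\le C\log^2n\sum_{J\ge J_-}e^{-cJ^{1/3}}+\frac2n=o(\delta).
\]

Suppose that $X_i\notin O$ and $\beta_i\le K(1)\delta/3$. In every nonempty neighbourhood the bad indices then carry weight at most $\delta/3$, so $\bar m_i-m(X_i)\ge\delta$. Empty neighbourhoods satisfy the bound in (C1) if $|m(X_i)-c_0|\ge\delta$. This fails with probability at most $1/8$, because $(m-m_0)(X)$ is independent of $m_0(X)$. As $\mu(O)\le1/8$, Markov's inequality and the law of large numbers give (C1).

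\emph{Condition (C3).} In case (i), take $J=2^{k^2}=(\log n)^{1-o(1)}$. By (G1), (G2) and the definition of $\mathcal L$, one has $|m(y)-m(x)|\le CJ^{-\alpha-1/8}$ on $\mathcal G_J$. Thus
\[
B^*\le B(1/r_J)\le CJ^{-2\alpha-1/4}+CE\pi_J(X)=o(\delta^2).
\]
In case (ii), $m_0$ is $1/8$-Lipschitz, so the choice of $l_0$ gives $B^*\le B(1/\delta_0)\le\delta^2/16$.

As $w\to0$, $Eb_w(X)^2\to\Var\,m(X)\ge\delta_0^2$. Trimming changes this quantity by $O(n^{-2})$. Hence there is a constant $H$ such that $1/w\le H$ for all $w\in\mathcal A$ and all large $n$.

Apply \eqref{lower} with $\psi(x)=\mathrm{sgn}\,x_1$. The reflection $x_1\mapsto-x_1$ preserves $\mu$, $\cS$ and $m-m_0$, and it commutes with $T_w$. Therefore
\begin{equation}\label{odd}
\|\xi_w\|_2\ge2\sigma\Big|\int_{\cS\cap\{x_1>0\}}(m_0-T_wm_0)\,T_w\psi\,d\mu\Big|.
\end{equation}
Let $x_1>0$. Since $K$ is nonincreasing, $T_w\psi(x)\ge0$. Under $\bar K_{1,w}(x,y)\mu(dy)$, the increment $U=y_1-x_1$ has a density of the form $q_x(|u|)\exp(-(x_1+u)^2/(2\lambda_1))$. This density is at most $C/p(x,1/w)$, so $EU^2\ge cp(x,1/w)^2$. For $u>0$ it is at least as large at $-u$ as at $u$. Pairing $u$ with $-u$ gives
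\[
m_0(x)-T_wm_0(x)\ge\tfrac1{16}E\big[2\tanh x_1-\tanh(x_1+U)-\tanh(x_1-U)\big].
\]
The expression in brackets is nonnegative, since
\[
\tanh(x_1+u)+\tanh(x_1-u)=\frac{2\sinh2x_1}{\cosh2x_1+\cosh2u}.
\]
So the integrand in \eqref{odd} is nonnegative. On $\mathcal E=\cS\cap\{H+1\le x_1\le H+2\}$ one has $T_w\psi=1$, and the expression in brackets is at least $cU^2$ because $|U|\le H$. H\"older's inequality now yields
\[
\|\xi_w\|_2\ge c\int_{\mathcal E}p(x,1/w)^2\,\mu(dx)\ge\frac{c\,\mu(\mathcal E)^3}{N_1(a)^2}=:\kappa=n^{-o(1)}.
\]

\emph{Condition (C4).} Let $\mathcal H=\{f_{\ell(J)}>0\}$. By (G3) and \eqref{pi}, for large $J$ and $n$,
\[
\int_{\mathcal H}g_{1/r_J}\,d\mu\ge\mu(\cS)-E\pi_J(X)/K(1)\ge1/2.
\]
Since $\mu(\mathcal H)\le2e^{-cJ}$, the Cauchy--Schwarz inequality gives $\|g_{1/r_J}\|_2\ge e^{cJ}$. Put $w_\nu=\lfloor\theta_\nu\log n\rfloor^\alpha$ with small constants $\theta_\nu>0$, and let $\alpha'=2\alpha/(1+2\alpha)$. By Lemma \ref{balls}(b), for large $n$,
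\[
\|g_{w_\nu}\|_2\ge n^{c\theta_\nu},\qquad N_2(w_\nu)\le n^{C\theta_\nu^{\alpha'}},
\]
where $c,C$ do not depend on $\theta_\nu$. Choose $\theta_L>\ldots>\theta_0>0$ successively so that $C\theta_L^{\alpha'}<1/7$ and $C\theta_{\nu-1}^{\alpha'}<c\theta_\nu$. The first two requirements of (C4) follow. For $\nu<\nu'$, \eqref{upper} gives $E[g_{w_\nu}g_{w_{\nu'}}]\le CN_2(w_\nu)=o(\|g_{w_{\nu'}}\|_2)$, which implies the third.

\emph{Conclusion.} Theorem \ref{general} applies for every $L$, and $a=o((\log n)^\alpha)$. This proves the last two statements in \eqref{reverse}. With probability tending to one, no two $Z_i$ are within distance $r_{J_+}$. On this event, all weights with $\omega_2\ge1/r_{J_+}$ give
\[
Q-Q_0=E(m(X)-c_0)^2+o_P(1)\ge\delta_0^2+o_P(1).
\]
By Lemma \ref{uniform}, $\inf Q-Q_0\le\delta_0^2/10+o_P(1)$. This proves the first statement.
\boxi

\begin{lemma}\label{neighbours}
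There are $\gamma\in(0,1/3)$, $A_0\in\mathbb N$ and $C_0<\infty$ for which \eqref{pi} holds.
\end{lemma}
{\bf Proof of Lemma \ref{neighbours}:}
It suffices to consider large $J$. Let $\mu_x(dy)$ be the probability measure proportional to $\exp(-t\|y-x\|^2/2)\mu(dy)$, and let $\Gamma(dx,dy)=\mu(dx)\mu_x(dy)$. Put $\tau_j=t\lambda_j$. Under $\mu_x$ the $y_j$ are independent and normal, with means $\tau_jx_j/(1+\tau_j)$ and variances $\lambda_j/(1+\tau_j)$. Under $\Gamma$ the pairs $(x_j,y_j)$ are therefore independent and centred normal, with
\begin{equation}\label{var}
\Var\,y_j=\lambda_j\Big(1-\frac{\tau_j}{(1+\tau_j)^2}\Big),\qquad
\Var(y_j-x_j)=\lambda_j\frac{2+\tau_j}{(1+\tau_j)^2}\asymp\min(\lambda_j,1/t).
\end{equation}
Let $\vartheta=J^{-1/3}$, and choose $t$ so that $E_\Gamma\|y-x\|^2=(1-2\vartheta)r_J^2$. Since $\sum_j\min(\lambda_j,1/t)\asymp t^{-\alpha'}$ for $t\ge1$, it follows that
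\[
t\asymp J^{1+2\alpha},\qquad tr_J^2\asymp J,\qquad\tau_j\asymp(J/j)^{1+2\alpha}.
\]

In band $\ell(J)$ one has $\tau_j\asymp1$. So $\gamma$ can be chosen with $\Var\,y_j\le(1-3\gamma)^2\lambda_j$ in this band. By (T3), (G3) fails with $\Gamma$-probability at most $2e^{-cJ}$. Next choose $A_0$ so that $\Var\,y_j\ge(1-\gamma)\lambda_j$ in all bands with $|l-\ell(J)|>A_0$. For these bands, (T3) gives $\Gamma(f_l(y)>0)\le2\exp(-c2^l)$. Finally, the sum in (G1) has at most $2J^{3/4}$ terms, each with mean at most $2/t$. For large $C_0$, (T3) bounds the probability that (G1) fails by $2\exp(-cJ^{3/4})$. Altogether
\[
\Gamma(\mathcal G_J^c)\le C\exp(-cJ^{3/4}).
\]

Let $\Sigma_x=\{y:(1-3\vartheta)r_J^2\le\|y-x\|^2\le(1-\vartheta)r_J^2\}$. This shell lies in the ball of radius $r_{J+1}$ around $x$. By (T3), $\Gamma(y\notin\Sigma_x)\le2\exp(-c\vartheta^2J)$. Thus $\mu_x(\Sigma_x)\ge1/2$ outside a set of $x$ of measure at most $4\exp(-cJ^{1/3})$.

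On the ball of radius $r_J$, the density $d\mu/d\mu_x$ is at most $\exp(3t\vartheta r_J^2/2)$ times its infimum on $\Sigma_x$. Hence $\mu_x(\Sigma_x)\ge1/2$ implies
\[
\pi_J(x)\le2\exp(CJ^{2/3})\,\mu_x\{y:(x,y)\notin\mathcal G_J\}.
\]
Integration over $x$ proves the lemma, since $2/3<3/4$.
\boxi

\begin{lemma}\label{balls}
(a) $\sup_xp(x,r_J)\le Ce^{-cJ}$.

(b) There are sets $\cS$, depending on $n$ and invariant under $x_1\mapsto-x_1$, such that $\mu(\cS^c)=O(n^{-2})$ and $N_j((\theta\log n)^\alpha)\le n^{C\theta^{\alpha'}}$ for each sufficiently small $\theta>0$ and all large $n$. The constant $C$ does not depend on $\theta$.
\end{lemma}
{\bf Proof of Lemma \ref{balls}:}
(a) Markov's inequality gives $p(x,r)\le e^{tr^2/2}\prod_j(1+t\lambda_j)^{-1/2}$. For $r=r_J$ and $t=(uJ)^{1+2\alpha}$, the logarithm of this bound is at most $u^{1+2\alpha}J/2-c\lfloor uJ\rfloor$. Choose a small constant $u>0$.

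(b) Let
\[
\cS=\{x:|x|_l^2\le C_12^{-l(1+2\alpha)}(2^l+\log n)\text{ for all }l\ge0\}.
\]
For large $C_1$, (T3) gives $\mu(\cS^c)=O(n^{-2})$. Put $r=(\theta\log n)^{-\alpha}$, and let $q$ be the least integer with $2^q\ge C_2\theta^{\alpha'}\log n$. For small $\theta$ one has $2^q\le\log n$. If the constant $C_2$ is large enough, every $x\in\cS$ satisfies
\[
\sum_{l\ge q}|x|_l^2\le r^2/16,\qquad|x|_l\le r\,2^{(q-l)(1/2+\alpha)}\quad(l<q).
\]
For each $l<q$, cover this $2^l$-dimensional ball by balls of radius $2^{l-q}r/4$. The product of these covers gives a cover of $\cS$ by balls of radius $r/2$. By the volume bound, the logarithm of their number is at most
\[
C\sum_{l<q}2^l(q-l)\le C2^q\le C\theta^{\alpha'}\log n.
\]
On each such ball, $p(x,r)$ is at least the measure of the ball. So each ball contributes at most one to $N_j(1/r)$.
\boxi

\noindent{\bf Proof of Theorem \ref{tree}:}
\emph{The construction.} For $k\ge1$ put $h_k=2^{-100^k}$ and $j_k=4\cdot100^k$. For covariate number $e\in\{1,2\}$ and $j\ge1$ define
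\[
\rho_j=2^{-j}+\begin{cases}h_k&\text{if }j_k\le j\le j_{k+2}\text{ for some }k\equiv e\pmod4,\\2^{-\lceil j/4\rceil}&\text{otherwise.}\end{cases}
\]
Then $\rho_1=1$, $\rho_j-\rho_{j+1}\ge2^{-j-1}$ and $\rho_j\le2\cdot2^{-j/40000}$. For $u,u'\in\{0,1\}^{\mathbb N}$ let $\rho(u,u')=\rho_j$ if they first differ at digit $j$, and let $\rho(u,u)=0$.

In $\{0,1\}^{\mathbb N}\times[0,1]$, identify $(u,t)$ with $(u',t)$ when $t\ge\rho(u,u')$. This gives a binary tree with root at height one and leaves at height zero. Let $x(u,t)$ be the indicator of the path from the root to $(u,t)$. It belongs to the $L^2$ space of the length measure on the countably many edges, which is identified isometrically with $L^2[0,1]$. One has
\[
\|x(u,t)-x(u',t')\|^2=2\max(t,t',\rho(u,u'))-t-t',
\]
so the set of all $x(u,t)$ is compact. In particular,
\begin{equation}\label{treeball}
\|x(u,0)-x(u',t)\|^2\le s\quad\Longleftrightarrow\quad t\le s\ \text{ and }\ \rho(u,u')\le(s+t)/2.
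\end{equation}

Let $U$ have independent fair digits. Independently, let $V$ be zero with probability $3/4$ and uniform on $[0,1]$ otherwise. Let $\mu_e$ be the law of $x(U,V)$, and let $\cS_e$ be the set of leaves. On the first tree put
\[
m(x(u,t))=\frac34-\frac{1+u_1}4(1-t).
\]
Then $|m(x)-m(y)|\le\|x-y\|^2/2\le\|x-y\|$. So $m$ extends to a $1$-Lipschitz function on $L^2[0,1]$ with values in $[1/4,3/4]$.

Let $F_e$ be the distribution function of $\rho(u,U)$, so that $F_e(\rho_j)=2^{1-j}$. For large $k\equiv e\pmod4$ the definition of $\rho_j$ gives
\begin{equation}\label{F}
F_e(h_k)=h_{k+2}^4,\qquad F_e(t)\asymp t^4\quad\text{for }h_k+h_k^4\le t\le h_{k-1}.
\end{equation}
By \eqref{treeball}, every leaf $x$ has
\begin{equation}\label{treep}
p_e(x,\sqrt s)=E\big[F_e((s+V)/2)\,I\{V\le s\}\big].
\end{equation}

\emph{Part (i).} The moment, independence and smoothness conditions (A0)--(A2) and (A6) are immediate, with $\beta=1$. Assumption (A4) requires the small ball probabilities to be comparable, uniformly on $\cS_e$, to a Lipschitz function of the radius. Expression \eqref{treep} does not depend on $x$. The linear interpolant of $F_e$ at the points $\rho_j$ lies between $F_e$ and $2F_e$ and has slope at most two. Substituting it in \eqref{treep} gives a Lipschitz function of $s$ that is constant for $s\ge2$. This is also a Lipschitz function of $\sqrt s$.

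The leaves can be covered by $2^j$ sets of squared diameter at most $4\cdot2^{-j/40000}$. Their entropy at radius $r$ is thus $O(\log(1/r))$, which gives (A7).

Clearly $B(w)\le w^{-2}$. At a leaf $x$ with $u_1=1$, the function $m$ takes its minimum $1/4$. For all $w\le w'$ it follows that
\[
b_w(x)\ge K(1)\,E\big[(m(X)-1/4)\,I\{\|X-x\|\le1/w'\}\big]>0.
\]
So $B$ is bounded away from zero on bounded sets. This proves (i).

\emph{Part (ii).} Let $k\equiv1\pmod4$ and $n=1/h_{k+2}$. Write $h=h_k=n^{-1/10000}$ and $\tilde h=h_{k+1}=h^{100}$. Fix $L$ and put
\[
a=(3h/2)^{-1/2},\qquad\delta=h/8,\qquad w_0=1/h,
\]
\[
\tau_\nu=\tilde h(\log n)^{-\nu},\qquad w_\nu=(\tilde h+\tau_\nu)^{-1/2}\quad(1\le\nu\le L).
\]

By \eqref{F}, with probability at least $1-n^{-2}$ all pairs of observations in the first tree have $\rho>h$. Let $\omega_1>a$. By \eqref{treeball}, every neighbour of a sampled leaf then has the same first digit and height greater than $h/2$. Its value of $m$ exceeds that of the leaf by at least $\delta$. To deal with empty neighbourhoods, note that one of the two leaf values $1/4$ and $1/2$ differs from $c_0$ by at least $1/8$. An observation has this leaf value and $v_i=1$ with probability $9/32>1/5$. This proves (C1). The probability in (C2) is at most $F_1(3h/2)\le Ch^4$, so (C2) holds.

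For $w=(4h)^{-1/2}$, the ball around a leaf contains leaves of total mass at least $ch^4$, on which $m$ is constant. Its other points have mass at most $Ch^5$, and there $m$ differs by at most $2h$. Hence $B^*\le Ch^4=o(\delta^2)$.

By part (i), every $w\in\mathcal A$ exceeds one for large $n$. The ball of radius $1/w$ around a leaf $x$ then stays in one half of the tree, so $m\ge m(x)$ on it. Since $w\le a$, it contains all points with $h\le t\le3h/2$ and $\rho\le5h/4$. These have mass at least $ch^5$. Thus $b_w\ge ch^6$ on $\cS_1$ and $N_1(a)\le Ch^{-5}$. Taking $\psi=1$ in \eqref{lower} proves (C3) with $\kappa=ch^6$.

In the second tree, \eqref{F} and \eqref{treep} give $N_2(w_0)\le Ch^{-8}$. Let $s=\tilde h+\tau$ with $\tilde h^2\le\tau\le\tilde h$. By \eqref{F},
\[
F_2\Big(\frac{s+t}2\Big)\ \begin{cases}\le h_{k+3}^4&\text{for }t\le\tilde h-\tau,\\\le C\tilde h^4&\text{for }t\le s,\\\ge c\tilde h^4&\text{for }\tilde h\le t\le s.\end{cases}
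\]
Hence $p_2(z,\sqrt s)\asymp\tau\tilde h^4$ at every leaf $z$. For $w=s^{-1/2}$ it follows that
\[
g_w(x(u,t))\asymp\frac{F_2((s+t)/2)\,I\{t\le s\}}{\tau\tilde h^4},\qquad g_w\le\frac C\tau,\qquad\|g_w\|_2^2\ge\frac c\tau.
\]
For $\nu<\nu'$ this gives
\[
\frac{E[g_{w_\nu}g_{w_{\nu'}}]}{\|g_{w_\nu}\|_2\|g_{w_{\nu'}}\|_2}\le C\sqrt{\tau_{\nu'}/\tau_\nu}\to0.
\]
Moreover $N_1(a)N_2(w_0)\le Ch^{-13}$ and $\kappa\|g_{w_\nu}\|_2\ge ch^{-44}$. Finally, $N_1(a)N_2(w_L)/\kappa\le Ch^{-611}=o(n^{1/7})$. So (C4) holds. Neither $a$ nor $w_0$ depends on $L$, and (ii) follows from Theorem \ref{general}.

\emph{Part (iii).} Let $\mathcal W_n=[1,a]\times[w_0,(\tilde h+\tilde h^2)^{-1/2}]$. For each $L$ and all large $n$ it contains $\mathcal A\times\{w_1,\ldots,w_L\}$, so Theorem \ref{general} applies to the restricted minimiser.

Write $\phi=p_1(x,1/\omega_1)$ and $\varphi=p_2(z,1/\omega_2)$ for leaves $x,z$, and put $\tilde\phi=\phi\varphi^2$ and $\zeta=\omega_1^{-2}$. In the present model (A5) reads
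\begin{gather*}
\tilde\phi\to0,\qquad\tilde\phi n^{1/3}/\log n\to\infty,\qquad\max(\omega_1,\omega_2)=O(\sqrt{n/\log n}),\\
\zeta^{-1}=o(n),\qquad\zeta=o\Big(\phi\varphi\sqrt{n\tilde\phi/\log n}\Big).
\end{gather*}
On $\mathcal W_n$ one has $\phi\ge ch^5$ and $c\tilde h^6\le\varphi=o(1)$, so $\phi\varphi\ge\tilde\phi\ge n^{-1/8}$ for large $n$. Further, $h\le\zeta\le1$ and both weights are at most $n^{1/200}$. All five requirements follow.
\boxi

\section{Concluding remarks}\label{outlook}

Independence of the noise and Lipschitz continuity of the regression function do not ensure that cross-validated weights rank functional covariates correctly. The ranking can be reversed for Brownian covariates. It can also be reversed under the small ball and entropy assumptions of \citet{Selk}. A valid selection theorem needs a further hypothesis, for instance one ensuring that the variance term dominates the centred sum in Theorem \ref{general}(i).

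The examples do not contradict the uniform convergence theorem of \citet{Selk}, and they do not concern the special case of small ball probabilities of exact polynomial order. They are asymptotic, and no claim is made about moderate sample sizes. Kernels with unbounded support are not covered. It is left open whether the reversal can hold along all sample sizes for a Lipschitz function of Brownian motion.

\begin{thebibliography}{99}
\bibitem[arXiv:2612.15441(2026)]{LDT} arXiv:2612.15441 (2026). The Lebesgue differentiation theorem in infinite dimensions. Preprint, Section 6.4.
\bibitem[C\'erou and Guyader(2006)]{CG} C\'erou, F. and Guyader, A. (2006). Nearest neighbor classification in infinite dimension. \emph{ESAIM: Probability and Statistics}, 10:340--355.
\bibitem[Collins et~al.(2020)]{CKP} Collins, B., Kumari, S. and Pestov, V.~G. (2020). Universal consistency of the $k$-NN rule in metric spaces and Nagata dimension. arXiv:2003.00894.
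\bibitem[Dembo and Kontoyiannis(2002)]{DK} Dembo, A. and Kontoyiannis, I. (2002). Source coding, large deviations, and approximate pattern matching. \emph{IEEE Transactions on Information Theory}, 48:1590--1615.
\bibitem[Hall et~al.(2007)]{HLR} Hall, P., Li, Q. and Racine, J.~S. (2007). Nonparametric estimation of regression functions in the presence of irrelevant regressors. \emph{The Review of Economics and Statistics}, 89:784--789.
\bibitem[Ouyang et~al.(2009)]{OLR} Ouyang, D., Li, Q. and Racine, J.~S. (2009). Nonparametric estimation of regression functions with discrete regressors. \emph{Econometric Theory}, 25:1--42.
\bibitem[Preiss(1981)]{Preiss} Preiss, D. (1981). Gaussian measures and the density theorem. \emph{Commentationes Mathematicae Universitatis Carolinae}, 22:181--193.
\bibitem[Radovanovi\'c et~al.(2010)]{RNI} Radovanovi\'c, M., Nanopoulos, A. and Ivanovi\'c, M. (2010). Hubs in space: popular nearest neighbors in high-dimensional data. \emph{Journal of Machine Learning Research}, 11:2487--2531.
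\bibitem[Rudelson and Vershynin(2013)]{RV} Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-gaussian concentration. \emph{Electronic Communications in Probability}, 18(82):1--9.
\bibitem[Schafgans and Zinde-Walsh(2026)]{SZ} Schafgans, M. and Zinde-Walsh, V. (2026). Multivariate kernel regression in vector and product metric spaces. arXiv:2601.03750.
\bibitem[Selk(2022)]{Selk} Selk, L. (2022). Uniform convergence rates and automatic variable selection in nonparametric regression with functional and categorical covariates. arXiv:2209.15079.
\bibitem[Selk and Gertheiss(2023)]{SG} Selk, L. and Gertheiss, J. (2023). Nonparametric regression and classification with functional, categorical, and mixed covariates. \emph{Advances in Data Analysis and Classification}, 17:519--543.
\bibitem[van der Vaart and Wellner(1996)]{VW} van der Vaart, A.~W. and Wellner, J.~A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer, New York.
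\end{thebibliography}

\end{document}
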